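\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the decomposition of norms]{A short proof of the explicit additive decomposition of norms on $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A formula of Dor and Pinelis expresses every norm on $\R^2$ as an explicit mixture of absolute values of linear functionals. We prove this formula by one integration by parts and one monotone passage to the limit. The same computation shows that the limit entering the formula exists and is finite and nonnegative. Two applications are given: (i) an exact expression for the remainder in that limit; (ii) a truncated decomposition, which is exact on a double cone and has an explicit error bound elsewhere.
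\end{abstract}

\maketitle

\section{Main result and discussion}

Following Pinelis \cite{pinelis}, by an additive decomposition of a norm on a real vector space $V$ we mean a representation
\begin{equation}\label{eq:general}
\|x\|=\int_{V^*}|\ell(x)|\,\mu(\dd\ell),\qquad x\in V,
\end{equation}
with a nonnegative Borel measure $\mu$ on the dual space $V^*$. When $V=\R^2$, such a measure always exists and can be written down explicitly. The purpose of this note is to give a shorter proof of that result.

We first fix notation and state the two rules of calculus to be used. For a convex function $f\colon\R\to\R$, let $f'$ be the average of its one-sided derivatives $f'_-$ and $f'_+$. This function is nondecreasing, and
\begin{equation}\label{eq:ftc}
f(b)-f(a)=\int_a^b f'(t)\,\dd t
\end{equation}
for all real $a,b$; see \cite[Corollary~24.2.1]{rockafellar}. Let $\dd f'$ denote the measure that gives each interval $(a,b]$ the mass $f'_+(b)-f'_+(a)$. If $f'$ is bounded, and $g$ is continuous, piecewise linear, and constant near each of $\pm\infty$, then
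\begin{equation}\label{eq:parts}
\int_\R g\,\dd f'=g(\infty)f'(\infty)-g(-\infty)f'(-\infty)-\int_\R g'(t)f'(t)\,\dd t.
\end{equation}
This is the usual integration by parts for Stieltjes integrals \cite[Theorem~7.6]{apostol}, applied to $g$ and $f'_+$ on $[a,b]$, with $a\to-\infty$ and $b\to\infty$.

Here is the result, in the form it has in \cite[Theorem~1.1]{pinelis}.

\begin{theorem}\label{th:main}
Given a norm $\|\cdot\|$ on $\R^2$, put
\[
N(t):=\|(t,1)\|\quad\text{and}\quad c(r):=\|(r,1)\|-2\|(r,0)\|+\|(r,-1)\|
\]
for $t\in\R$ and $r\ge0$. Then $N$ is convex, $c(r)$ tends to a limit $c\in[0,\infty)$ as $r\to\infty$, and for every $(u,v)\in\R^2$
\begin{equation}\label{eq:main}
\|(u,v)\|=\frac{c|v|}2+\frac12\int_\R|u-tv|\,\dd N'(t).
\end{equation}
\end{theorem}

For instance, for the hexagonal norm $\max(|u|,|v|,|u-v|)$ the measure $\dd N'$ consists of unit masses at $0$ and $1$, and $c=1$. In this case the right-hand side of \eqref{eq:main} is $\frac12(|v|+|u|+|u-v|)$.

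The idea of the proof is to hold the kernel $t\mapsto|u-t|$ constant on each side of the interval $[-r,r]$. So, let
\[
t_r:=\max\big(-r,\min(t,r)\big)
\]
be the point of that interval nearest to $t$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
As the restriction of a norm to a line, $N$ is convex. Put $k:=\|(1,0)\|$. By \eqref{eq:ftc} and the monotonicity of $N'$,
\[
N'(\pm\infty)=\lim_{t\to\pm\infty}N(t)/t=\pm\lim_{t\to\pm\infty}\|(1,1/t)\|=\pm k.
\]
Hence $\int_\R\dd N'=2k$, which is \eqref{eq:main} at the point $(1,0)$. By homogeneity, only the points $(u,1)$ remain to be considered.

Fix $u$ and let $r\ge|u|$. The function $t\mapsto|u-t_r|$ equals $r\mp u$ near $\pm\infty$. Its slope is $-1$ on $(-r,u)$, $1$ on $(u,r)$, and $0$ outside $[-r,r]$. So, by \eqref{eq:parts} and \eqref{eq:ftc},
\begin{equation}\label{eq:key}
\begin{aligned}
\int_\R|u-t_r|\,\dd N'(t)
&=k(r-u)+k(r+u)+\int_{-r}^uN'(t)\,\dd t-\int_u^rN'(t)\,\dd t\\
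&=2kr+2N(u)-N(-r)-N(r)\\
&=2N(u)-c(r).
\end{aligned}
\end{equation}
As $r$ increases to $\infty$, the integrand $|u-t_r|$ increases to $|u-t|$. Therefore $c(r)$ is nonincreasing. It is also nonnegative, by the triangle inequality, and so it has a limit $c\in[0,\infty)$. By monotone convergence, \eqref{eq:key} becomes $\int_\R|u-t|\,\dd N'(t)=2N(u)-c$, which is \eqref{eq:main} at $(u,1)$.
\end{proof}

As observed in \cite{pinelis}, formula \eqref{eq:main} yields an explicit linear isometry of $(\R^2,\|\cdot\|)$ into $L_1(0,1)$. Let $Q$ be the quantile function of the probability measure $\dd N'/(2k)$. Then the last term in \eqref{eq:main} equals $k\int_0^1|u-vQ(s)|\,\dd s$, so that one may send $(u,v)$ to the function
\[
s\mapsto
\begin{cases}
2k\big(u-vQ(2s)\big)&\text{if }0<s<\frac12,\\
cv&\text{if }\frac12\le s<1.
\end{cases}
\]
(The factor $2k$ is missing from formula (1.9) of the arXiv version of \cite{pinelis}.)

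The existence of such an isometry is classical; see Lindenstrauss \cite[Corollary~2]{lindenstrauss}, and also \cite{herz,yost}. A recent proof of \eqref{eq:general} for $V=\R^2$, by Bellettini and Marchese \cite[Section~3.2]{BM}, treats polygonal unit balls first and then obtains $\mu$ as a weak$^*$ limit along a subsequence. The explicit formula goes back to Dor \cite[Proposition~1.3]{dor}, with $\psi'_+(0)-\psi'_-(0)$ in place of $c$, where $\psi(s):=\|(1,s)\|$. The two constants agree, since $c(r)=r\big(\psi(1/r)-2\psi(0)+\psi(-1/r)\big)$ for $r>0$. We know Dor's proposition through Lonke's account \cite[Section~2]{lonke} and make no comparison with its original proof.

The argument closest to ours is that of Pinelis \cite{pinelis}, which has four stages. First, the intercepts $d_\pm$ of the two asymptotes of $N$ are shown to exist and be finite. Second, a lemma represents a convex function with such asymptotes, by reversing the order of integration in two iterated integrals over half-lines. Third, the case $v=0$ is reached by dominated convergence, after a check that $\dd N'$ has a finite first moment. Fourth, $d_++d_-$ is identified with $c$. We keep from that argument the relation $N'(\pm\infty)=\pm k$, the reduction by homogeneity, and the reason why $c\ge0$. The rest is replaced by \eqref{eq:key} and its monotone limit. The asymptotes are never introduced, no moment has to be checked, and the case $v=0$ is just the value of the total mass. The constant needs no identification, because the expression $c(r)$ that defines it appears exactly in \eqref{eq:key}.

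Truncation and integration by parts are, of course, the familiar means of expressing a mean absolute deviation through a distribution function. A similar integration by parts is used by Basso \cite{basso} for the distance kernel on the circle. What shortens the proof here is the choice of truncation. If one merely restricts the integral to $[-r,r]$, the boundary terms involve $N'(\pm r)$, and one must still prove that $r\big(k\mp N'(\pm r)\big)\to0$. With the kernel $|u-t_r|$, they add up to $2\|(r,0)\|$ for every $r\ge|u|$.

\begin{remark}
It is well known that the restriction to the plane is essential; cf.\ \cite[Remark~1.3]{pinelis}. Hlawka's inequality
\[
\|x+y\|+\|y+z\|+\|z+x\|\le\|x\|+\|y\|+\|z\|+\|x+y+z\|
\]
holds on $\R$, and hence for every norm of the form \eqref{eq:general}. For the maximum norm on $\R^3$ and the vectors $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$, it would read $6\le4$.
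\end{remark}

\section{Applications}

Identity \eqref{eq:key} also gives information for finite $r$. Throughout this section, $\|\cdot\|$ is an arbitrary norm on $\R^2$, and the notation is that of Theorem~\ref{th:main}. We begin with the rate at which $c(r)$ approaches $c$.

\begin{corollary}
For every $r\ge0$,
\begin{equation}\label{eq:remainder}
c(r)-c=\int_\R\max(0,|t|-r)\,\dd N'(t).
\end{equation}
In particular, $c(r)=c$ if and only if $\dd N'$ is concentrated on $[-r,r]$.
\end{corollary}

To see this, take $u=0$ in \eqref{eq:key}, subtract the result from the limiting identity $\int_\R|t|\,\dd N'(t)=2N(0)-c$, and note that $|t|-|t_r|=\max(0,|t|-r)$.

\begin{center}
***
\end{center}

Next, consider the decomposition obtained by stopping before the passage to the limit. For $r>0$, put
\[
\|(u,v)\|_{(r)}:=\frac{c(r)|v|}2+\frac12\int_\R|u-t_rv|\,\dd N'(t).
\]
Apart from $v$ itself, this involves only the functionals $u-tv$ with $|t|\le r$.

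\begin{corollary}
For all $r>0$ and $(u,v)\in\R^2$,
\begin{equation}\label{eq:approx}
0\le\|(u,v)\|_{(r)}-\|(u,v)\|\le\big(c(r)-c\big)|v|.
\end{equation}
The difference in the middle vanishes if $|u|\le r|v|$ or $v=0$.
\end{corollary}

Indeed, by \eqref{eq:main} and \eqref{eq:remainder}, twice that difference equals
\[
\int_\R\big(|t-t_r|\,|v|+|u-t_rv|-|u-tv|\big)\,\dd N'(t).
\]
By the triangle inequality, the integrand lies between $0$ and $2|t-t_r|\,|v|$. Since $|t-t_r|=\max(0,|t|-r)$, another use of \eqref{eq:remainder} gives \eqref{eq:approx}. The last assertion follows from \eqref{eq:approx} when $v=0$, and from \eqref{eq:key} and homogeneity when $v\ne0$ and $|u|\le r|v|$.

For applications of Theorem~\ref{th:main} to moments of random vectors, to the Khinchin--Kahane inequality, and to the Buja--Logan--Reeds--Shepp inequality, see \cite[Section~2]{pinelis}.

\end{document}
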